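\documentclass[12pt, reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\def\P{{\mathbb P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Entropic symmetrization resistance for gamma distributions]{The sharp threshold of entropic symmetrization resistance for gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random variable $X$ is entropic symmetrization resistant if no independent $Y$ that makes $X+Y$ symmetric about the origin has smaller entropy than $X$. Li recently proved that the exponential distribution has this property.

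We settle the problem for Shannon differential entropy in the whole gamma family: a gamma distribution is resistant if and only if its shape parameter is at most one. In that range every independent symmetrizer has a density, and an independent copy of $-X$ is the only minimizer. Thus the exponential distribution lies exactly at the threshold. For shapes below one, the result follows from a general sufficient condition for mixtures of exponential distributions with finite variance. Its proof extends the even and odd parts of a symmetrizer to a solution of a Cauchy--Riemann system in a half-plane, expresses the entropy through divergences on horizontal lines, and compares these divergences by the open mapping theorem. For each shape above one, we construct a symmetrizer of smaller entropy.
\end{abstract}

\maketitle

\section{Introduction}

Any random variable $X$ becomes symmetric when an independent copy of it is subtracted. It is natural to ask whether some less random perturbation would do the same job. A random variable $Y$ is an \textit{independent symmetrizer} of $X$ if $X$ and $Y$ are independent and $X+Y\overset{d}{=}-(X+Y)$. One says that $X$ is \textit{symmetrization resistant}, for a given measure of randomness, if an independent copy of $-X$ minimizes that measure among all independent symmetrizers.

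The question goes back to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}, who showed that asymmetric Bernoulli distributions are resistant in variance. Pal \cite{Pal08} found a second proof by stochastic calculus. Madiman and Pollard \cite{MP26} introduced the entropic version of the problem and solved it for Bernoulli distributions. They conjectured that the exponential distribution is resistant in variance and in differential entropy $h(\cdot)$. Li \cite{Li26} proved this conjecture, for R\'enyi entropies of all positive orders, together with its analogue for integer-valued symmetrizers of geometric distributions.

This leaves open whether the exponential distribution is an isolated example, and whether its resistance passes to sums of independent copies or to its convolution roots. All of these are gamma distributions. For $k>0$, we write $X\sim\text{Gamma}(k)$ if $X$ has density
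$$
f_k(x)=\frac{x^{k-1}e^{-x}}{\Gamma(k)},\quad x>0.
$$
The problem is invariant under scaling, so the rate plays no role. Our main result is a complete classification.

\begin{thm}[Sharp threshold]\label{thm:main}
Let $X\sim\text{Gamma}(k)$.
\begin{enumerate}
\item If $0<k\le 1$, then every independent symmetrizer $Y$ of $X$ is absolutely continuous and satisfies
$$
h(Y)\ge h(X),
$$
with equality exactly when $Y\overset{d}{=}-X$.
\item If $k>1$, then $X$ has an absolutely continuous independent symmetrizer $Y$ with $h(Y)<h(X)$.
\end{enumerate}
\end{thm}

The case $k=1$ is Li's theorem, which we quote. No moment or regularity condition is placed on $Y$ in part (1). As examples, the square of a centered Gaussian random variable is resistant, a chi-square distribution with three or more degrees of freedom is not, and neither is a sum of two or more independent copies of an exponential random variable. The case $k=2$ also shows that resistance in variance does not imply resistance in entropy (Remark \ref{rmk:variance}).

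Li's proof inverts the exponential convolution by a first-order differential operator, and deduces a pointwise bound on the hazard rate of $|Y|$. For $k<1$ the inverse operator is nonlocal, and no such bound is possible: adding a symmetric two-point variable to $-X$ gives a symmetrizer whose density blows up at any prescribed point. We keep Li's idea of passing from $Y$ to $|Y|$, and recover locality by adding a dimension.

By a \textit{conductance} we mean a function
$$
a(y)=a(0)\exp\Big(-2\int_0^yA(s)ds\Big),\quad y\ge0,
$$
where $a(0)>0$ and $A$ is continuous with $0<\inf A\le\sup A<\infty$. For $t\in\R$, let $p(t,\cdot)$ be the bounded solution of $(ap')'=t^2ap$ on $[0,\infty)$ with $p(t,0)=1$, and set
$$
m_a(t)=t\int_0^\infty a(y)p(t,y)dy.
$$
A \textit{mixture of exponential distributions} is a distribution with density $\E[\lambda e^{-\lambda x}]$ on $(0,\infty)$, where $\lambda\in(0,\infty)$ is random. Its characteristic function has positive real part.

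\begin{thm}[Criterion for resistance]\label{thm:criterion}
Let $X$ be a mixture of exponential distributions with finite variance and characteristic function $\varphi$. Suppose that, for some conductance $a$,
\begin{equation}\label{eq:phase}
\frac{\Im\varphi(t)}{\Re\varphi(t)}=m_a(t)\quad\text{for all }t\in\R.
\end{equation}
Then every independent symmetrizer $Y$ of $X$ is absolutely continuous, and
$$
h(Y)\ge h(|Y|)\ge h(X).
$$
Moreover, $h(Y)=h(X)$ exactly when $Y\overset{d}{=}-X$.
\end{thm}

Every conductance arises from some such $X$ (Proposition \ref{prop:all}), so the criterion produces a family of resistant distributions indexed by a free function. In the proof, the even and odd parts of the distribution of $-Y$ become the boundary values of functions $P,Q$ on the upper half-plane with
$$
\partial_xQ=-a\,\partial_yP,\qquad \partial_yQ=a\,\partial_xP.
$$
An identity of de Bruijn type expresses $h(|Y|)$ through convex functionals of $Q/P$ on horizontal lines. A sliding argument shows that an independent copy of $-X$ maximizes all of these at once. For $\text{Gamma}(k)$ we construct the conductance from a nonlinear system of differential equations, and this is where the condition $k<1$ is needed.

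Several ingredients are borrowed. Extensions with a coefficient depending on the depth are due to Caffarelli and Silvestre \cite{CS07} and, in general form, to Kwa\'snicki and Mucha \cite{KM18}, who build on Krein's theory of strings. The function $\zeta\log\zeta$ is the classical tool for $L\log L$ estimates of conjugate functions \cite[Chapter VII]{Zyg59}. Comparing integrals over arbitrary sets by a maximum principle is in the spirit of Baernstein \cite{Bae78}. The computation that identifies our conductance is a compatibility argument of the kind used for isomonodromic deformations \cite{JMU81}.

\section{Mixed exponential symmetrization}

\begin{defn}[Differential entropy]
If $Y$ has density $F$ and $F\log^+F$ is integrable, we put
$$
h(Y)=h(F)=-\int_\R F(x)\log F(x)dx\in(-\infty,\infty].
$$
\end{defn}

For the symmetrizers in Theorem \ref{thm:criterion}, the integrability of $F\log^+F$ will be proved. We write $\widehat\mu(t)=\int e^{itx}\mu(dx)$, and $\check\mu$ for the reflection of $\mu$. Fix a conductance $a$, let $c_1=\inf A$ and $c_2=\sup A$, and set
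$$
q(t,y)=\int_y^\infty a(s)p(t,s)ds.
$$
Then $m_a(t)=tq(t,0)$. The function $a\,\partial_yp+t^2q$ is constant in $y$. This constant is zero, because $p$ is bounded and $1/a$ grows exponentially. Hence
\begin{equation}\label{eq:pq}
a\,\partial_yp=-t^2q,\qquad \partial_yq=-ap.
\end{equation}

\begin{lem}[Kernels]\label{lem:kernels}
For $y>0$ there are a probability density $K_y$ and a subprobability density $\widetilde K_y$, both mixtures of centered Gaussian densities, with Fourier transforms $p(t,y)$ and $q(t,y)/q(t,0)$. They have the following properties.
\begin{enumerate}
\item Both converge weakly to $\delta_0$ as $y\to0$. Locally uniformly in $y>0$, their Fourier transforms decay exponentially and their derivatives are bounded in $L^1(\R)$.
\item $K_y$ is the density of $\sqrt{2\tau_y}N$, where $N$ is standard Gaussian, $\tau_y$ is independent of $N$, and $\E\tau_y<\infty$.
\item As $y\to\infty$, the quantities $\E\tau_y^{-1}$, $\|K_y'\|_1$ and $\|\widetilde K_y\|_1$ tend to zero.
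\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau_y$ and $\sigma_y$ be the hitting times of $0$, starting from $y$, for the diffusions with generators $\partial_y^2-2A\partial_y$ and $\partial_y^2+2A\partial_y$. By \eqref{eq:pq}, the functions $p$ and $q$ are bounded solutions of $p''-2Ap'=t^2p$ and $q''+2Aq'=t^2q$. Optional stopping gives, for $t\ne0$ and then by continuity for $t=0$,
$$
p(t,y)=\E e^{-t^2\tau_y},\qquad \frac{q(t,y)}{q(t,0)}=\E\big[e^{-t^2\sigma_y};\,\sigma_y<\infty\big].
$$
This defines the kernels. Comparison with constant drifts yields $\E\tau_y\le y/(2c_1)$ and
\begin{equation}\label{eq:p-bounds}
\frac{q(t,y)}{q(t,0)}\le e^{-|t|y}\le p(t,y)\le \exp\Big(-y\big(\sqrt{c_2^2+t^2}-c_2\big)\Big).
\end{equation}
We have $\E\tau_y^{-1}=\int_0^\infty2tp(t,y)dt$ and $\|K_y'\|_1\le\E(\pi\tau_y)^{-1/2}$, and similarly for $\sigma_y$. Also $\|\widetilde K_y\|_1=q(0,y)/q(0,0)$. All assertions follow from these formulas, \eqref{eq:p-bounds} and L\'evy's continuity theorem.
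\end{proof}

Until the proof of Theorem \ref{thm:criterion} is complete, $X$ satisfies its hypotheses, $Y$ is an independent symmetrizer of $X$, and $\mu$ is the distribution of $-Y$. For $y>0$ define
$$
P(\cdot,y)=K_y*\frac{\mu+\check\mu}{2},\qquad Q(\cdot,y)=\widetilde K_y*\frac{\mu-\check\mu}{2}.
$$
We abbreviate these functions by $P^y$ and $Q^y$. Note that $P^y$ is a bounded, strictly positive probability density and that $\int Q^y=0$. A subscript $*$ marks the objects belonging to the symmetrizer $Y\overset{d}{=}-X$.

\begin{prop}[Extension formula]\label{prop:CR}
On the half-plane $y>0$ we have
\begin{equation}\label{eq:CR}
\partial_xQ=-a\,\partial_yP,\qquad \partial_yQ=a\,\partial_xP.
\end{equation}
Furthermore, $\|Q^y\|_1/a(y)\to0$ as $y\to\infty$.
\end{prop}

\begin{proof}
The characteristic function $\varphi\overline{\widehat\mu}$ of $X+Y$ is real. By \eqref{eq:phase}, this says that $\Im\widehat\mu=m_a\Re\widehat\mu$. Therefore
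$$
\widehat{P^y}(t)=p(t,y)\Re\widehat\mu(t),\qquad \widehat{Q^y}(t)=itq(t,y)\Re\widehat\mu(t),
$$
and \eqref{eq:CR} follows from \eqref{eq:pq}. Since $\|Q^s\|_1\to0$ as $s\to\infty$, integrating the second equation gives
$$
\|Q^y\|_1\le\int_y^\infty a(s)\|K_s'\|_1ds\le\frac{a(y)}{2c_1}\sup_{s\ge y}\|K_s'\|_1 .
$$
Lemma \ref{lem:kernels} completes the proof.
\end{proof}

Consider the even convex functions
$$
\chi(z)=z\arctan z,\qquad \omega(z)=z\arctan z-\tfrac12\log(1+z^2).
$$
They satisfy $0\le\omega(z)\le\chi(z)\le\pi|z|/2$. Define
$$
D(y)=\int_\R P^y\,\omega\Big(\frac{Q^y}{a(y)P^y}\Big)dx,\qquad
J(y)=\int_\R P^y\,\chi\Big(\frac{Q^y}{a(y)P^y}\Big)dx,
$$
so that
\begin{equation}\label{eq:DJ}
0\le D(y)\le J(y)\le\frac{\pi\|Q^y\|_1}{2a(y)}.
\end{equation}

\begin{prop}[Entropy identity]\label{prop:entropy}
The measure $\mu$ has a density $F$, and $F\log^+F$ is integrable. Let $P^0$ and $Q^0$ be the even and odd parts of $F$, and define $D(0)$ as above, with integrand zero where $P^0=0$. Then, for every $y>0$,
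\begin{equation}\label{eq:identity}
h(P^y)+D(y)=h(P^0)+D(0)+2\int_0^yA(s)J(s)ds.
\end{equation}
\end{prop}

\begin{proof}
Put $\zeta=P+iQ/a$. The system \eqref{eq:CR} reads
$$
\partial_y\zeta=i\,\partial_x\zeta+2iA\Im\zeta .
$$
Fix $\varepsilon>0$ and let $\Lambda(\zeta)=(\zeta+\varepsilon)\log(1+\zeta/\varepsilon)-\zeta$. We have $\Lambda(0)=\Lambda'(0)=0$, and $|\Lambda''|\le1/\varepsilon$ on $\Re\zeta\ge0$. By Lemma \ref{lem:kernels}, the map $y\mapsto\zeta(\cdot,y)$ is $C^1$ from $(0,\infty)$ into $W^{1,2}(\R)$. We may thus differentiate under the integral sign. The term $i\,\partial_x\Lambda(\zeta)$ integrates to zero, and we obtain
$$
\frac{d}{dy}\int_\R\Re\Lambda(\zeta)dx=-2A\int_\R\Im\zeta\,\arg(\zeta+\varepsilon)dx=-2AJ_\varepsilon.
$$
Here $J_\varepsilon$ and $D_\varepsilon$ denote $J$ and $D$ with $P$ replaced by $P+\varepsilon$. They also satisfy \eqref{eq:DJ}. Since
$$
\Re\Lambda(\zeta)=\Lambda(P)-(P+\varepsilon)\,\omega\Big(\frac{Q}{a(P+\varepsilon)}\Big),
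$$
we have, for $0<y_0<y$,
\begin{equation}\label{eq:eps}
\int\Lambda(P^{y_0})-D_\varepsilon(y_0)=\int\Lambda(P^y)-D_\varepsilon(y)+2\int_{y_0}^yAJ_\varepsilon .
\end{equation}

By \eqref{eq:DJ} and \eqref{eq:eps}, $\int\Lambda(P^{y_0})$ stays bounded as $y_0\to0$. On $[0,\infty)$ the function $\Lambda$ is nonnegative, convex and superlinear, so the densities $P^{y_0}$ are uniformly integrable. Their weak limit $(\mu+\check\mu)/2$ is therefore absolutely continuous, and so is $\mu$. It follows that $P^{y_0}\to P^0$ and $Q^{y_0}\to Q^0$ in $L^1$. Hence $D_\varepsilon(y_0)\to D_\varepsilon(0)$. Jensen's inequality and Fatou's lemma give $\int\Lambda(P^{y_0})\to\int\Lambda(P^0)$. Thus \eqref{eq:eps} holds with $y_0=0$. In particular $P^0\log^+P^0$ is integrable, and so is $F\log^+F$, because $F\le2P^0$.

Finally, for $P=P^0$ or $P=P^y$,
$$
\int\Lambda(P)+1+\log\varepsilon=\int P\log(P+\varepsilon)+\int\varepsilon\log(1+P/\varepsilon).
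$$
As $\varepsilon\downarrow0$, the first integral on the right decreases to $-h(P)$, and the second tends to zero by dominated convergence. Also $D_\varepsilon\to D$ and $J_\varepsilon\to J$ by dominated convergence. This gives \eqref{eq:identity}.
\end{proof}

The next lemma is the main step. It says that at every depth the pair $(P^y,Q^y)$ is less informative than $(P_*^y,Q_*^y)$, in the sense of Blackwell's comparison of experiments \cite{Bla53}.

\begin{lem}[Comparison]\label{lem:comparison}
For all $y>0$ and $z\in\R$,
\begin{equation}\label{eq:comparison}
\int_\R(Q^y-zP^y)_+dx\le\int_\R(Q_*^y-zP_*^y)_+dx .
\end{equation}
If equality holds for $z=0$ and some $y>0$, then $Y\overset{d}{=}-X$.
\end{lem}

\begin{proof}
For a Borel set $B\subset\R$, $x\in\R$ and $y\ge0$, let
$$
S(x,y)=\int_{B+x}P^y,\quad T(x,y)=\int_{B+x}Q^y,
$$
$$
S_*(x,y)=\int_x^\infty P_*^y,\quad T_*(x,y)=\int_x^\infty Q_*^y.
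$$
These functions are continuous on the closed half-plane, because $P^y,Q^y,P_*^y,Q_*^y$ are continuous in $y\ge0$ with values in $L^1$. For $y>0$, both pairs $(S,T)$ and $(S_*,T_*)$ are locally Lipschitz and solve \eqref{eq:CR}, since that system is linear and invariant under horizontal translations.

As $P_*^y>0$, the map $S_*(\cdot,y)$ is a bijection from $[-\infty,\infty]$ onto $[0,1]$. Define $L$ on $[0,1]\times[0,\infty)$ by
$$
T_*(x,y)=L(S_*(x,y),y).
$$
Then $L$ is continuous and $L(0,y)=0$. Since $X>0$, we have $Q_*^0(x)=\operatorname{sgn}(x)P_*^0(x)$, whence $L(s,0)=\min(s,1-s)$. Put
$$
\Theta(x,y)=T(x,y)-L(S(x,y),y).
$$
From $|Q^0|\le P^0$ and $\int Q^0=0$ we get $T\le\min(S,1-S)$ at $y=0$. That is, $\Theta(\cdot,0)\le0$.

\textbf{Step 1: interior maxima.} Suppose that $B$ and its complement have positive measure, and that $\Theta$ attains its maximum $\theta$ at $(x_1,y_1)$ with $y_1>0$. Since $0<S(x_1,y_1)<1$, there is $r\in\R$ with $S(x_1,y_1)=S_*(x_1+r,y_1)$. We claim that, on the closed half-plane,
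\begin{equation}\label{eq:rigid}
S(x,y)=S_*(x+r,y),\qquad T(x,y)=T_*(x+r,y)+\theta .
\end{equation}
Let $U=S-S_*(\cdot+r,\cdot)$ and $V=T-T_*(\cdot+r,\cdot)$. The pair $(U,V)$ solves \eqref{eq:CR}. Its Jacobian is therefore $a|\nabla U|^2$, while $|\nabla U|^2+|\nabla V|^2=(1+a^2)|\nabla U|^2$. So $(U,V)$ is quasiregular on every strip $0<y<y_2$. By the Sto\"ilow factorization \cite[Section 5.5]{AIM09}, a quasiregular map of a planar domain is constant or open.

Observe that $\Theta=V$ wherever $U=0$, and that $(U,V)=(0,\theta)$ at $(x_1,y_1)$. An open map would also take a value $(0,\theta')$ with $\theta'>\theta$, which contradicts maximality. Hence $(U,V)$ is constant, and this is \eqref{eq:rigid}.

\textbf{Step 2: the inequality.} Let $B$ be bounded, with positive measure. Then $\Theta\to0$ as $|x|\to\infty$, locally uniformly in $y\ge0$. Moreover $|\Theta|\le\|Q^y\|_1+\|Q_*^y\|_1\to0$ as $y\to\infty$. If $\Theta$ were positive somewhere, it would attain a maximum $\theta>0$ at a point with $y>0$. By \eqref{eq:rigid} we would have $\Theta\equiv\theta$, contrary to $\Theta(\cdot,0)\le0$. Thus $\Theta\le0$. By approximation, this holds for every Borel set $B$. With $s=S(0,y)$ we obtain
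$$
\int_B(Q^y-zP^y)\le L(s,y)-zs\le\int_\R(Q_*^y-zP_*^y)_+,
$$
because the middle term is the integral of $Q_*^y-zP_*^y$ over an interval. Choosing $B=\{Q^y>zP^y\}$ gives \eqref{eq:comparison}.

\textbf{Equality case.} Suppose that $\int(Q^{y_1})_+=\int(Q_*^{y_1})_+$. This number is positive, since the Fourier transform of $Q_*^{y_1}$ does not vanish identically. So $B=\{Q^{y_1}>0\}$ and its complement have positive measure. As $L(\cdot,y_1)\le\int(Q_*^{y_1})_+$, we have $\Theta(0,y_1)\ge0$. By Steps 1 and 2, \eqref{eq:rigid} holds with $\theta=0$. Translating $B$, we may take $r=0$. Adding and subtracting the two identities at $y=0$ gives
$$
\mu(B+x)=\P(X>x),\qquad \check\mu(B+x)=\P(-X>x).
$$
The first quantity equals $1$ for $x<0$, and the second equals $0$ for $x>0$. By Fubini's theorem, for $\mu$-almost every $s$, the set $B$ contains $(s,\infty)$ and avoids $(-\infty,-s)$, up to Lebesgue null sets. This forces $s\ge0$. Hence $\mu$ is supported in $[0,\infty)$.

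For $\Im t\ge0$ we have $\varphi(t)=\E[\lambda/(\lambda-it)]$, and the numbers being averaged lie in a single quadrant. Therefore
$$
|\varphi(t)|\ge\frac1{\sqrt2}\,\E\frac{\lambda}{\lambda+|t|}\ge\frac{c}{1+|t|}
$$
for some $c>0$. The quotient $\widehat\mu/\varphi$ is thus holomorphic in the upper half-plane, continuous on its closure, of at most linear growth, and real on $\R$. By reflection and Liouville's theorem it is affine. Being real on $\R$, this quotient of characteristic functions is even there, and it equals $1$ at $0$. So $\widehat\mu=\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Absolute continuity is part of Proposition \ref{prop:entropy}. The density of $|Y|$ is $2P^0$ on $(0,\infty)$. Since $F\le2P^0$ and $P^0$ is even,
$$
h(Y)\ge-\int F\log(2P^0)=h(P^0)-\log2=h(|Y|).
$$
Similarly $h(X)=h(P_*^0)-\log2$. This is finite, by Proposition \ref{prop:entropy} and the finiteness of the variance. It remains to compare $h(P^0)$ with $h(P_*^0)$, and we may assume that $h(P^0)<\infty$. Subtracting two instances of \eqref{eq:identity}, we get
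\begin{align}\label{eq:difference}
h(P^0)-h(P_*^0)&=\big[h(P^y)-h(P_*^y)\big]+\big[D(y)-D_*(y)\big]\notag\\
&\quad+\big[D_*(0)-D(0)\big]+2\int_0^yA\,(J_*-J).
\end{align}

Convolution does not decrease entropy, so $h(P^y)\ge h(K_y)$. Let $X'$ have density $P_*^0$ and be independent of $(\tau_y,N)$. Then $h(P_*^y)-h(K_y)$ is the mutual information between $X'$ and $X'+\sqrt{2\tau_y}N$. It is at most the expected relative entropy of $K_y(\cdot-X')$ with respect to $K_y$. Joint convexity of relative entropy and Lemma \ref{lem:kernels} give
$$
h(P_*^y)-h(K_y)\le\tfrac14\,\E X^2\;\E\tau_y^{-1}\longrightarrow0 .
$$
So the first bracket in \eqref{eq:difference} has nonnegative lower limit as $y\to\infty$. The second tends to zero by \eqref{eq:DJ} and Proposition \ref{prop:CR}. The third is nonnegative, since $|Q^0|\le P^0$ and $|Q_*^0|=P_*^0$. Hence
\begin{equation}\label{eq:deficit}
h(|Y|)-h(X)\ge\liminf_{y\to\infty}\,2\int_0^yA\,(J_*-J).
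\end{equation}
We have $\chi''(z)=2/(1+z^2)^2$ and $\chi(u)=-1-\pi u/2+\int\chi''(z)(u-z)_+dz$. It follows that
$$
J(y)=-1+\int_\R\frac{2}{(1+z^2)^2}\int_\R\Big(\frac{Q^y}{a(y)}-zP^y\Big)_+dx\,dz .
$$
Lemma \ref{lem:comparison} now gives $J\le J_*$, and \eqref{eq:deficit} yields $h(|Y|)\ge h(X)$.

\textbf{Equality case.} If $h(Y)=h(X)$, then \eqref{eq:deficit} forces $J(y)=J_*(y)$ for some $y>0$. Both sides of \eqref{eq:comparison} are continuous in $z$, so at this depth they agree for all $z$. By Lemma \ref{lem:comparison}, $Y\overset{d}{=}-X$. The converse is clear.
\end{proof}

The following proposition describes the scope of the criterion. It is not needed for Theorem \ref{thm:main}.

\begin{prop}\label{prop:all}
For every conductance $a$, some mixture of exponential distributions with finite variance satisfies \eqref{eq:phase}.
\end{prop}

\begin{proof}
By Krein's theorem \cite[Theorem 3.1 and Section 3.2]{KM18}, the function $tm_a(t)=-a(0)\partial_yp(t,0)$ is a complete Bernstein function of $t^2$. As it vanishes at $0$, this means that $m_a(t)=bt+\int_{(0,\infty)}t(u+t^2)^{-1}\nu(du)$ with $b\ge0$ and $\nu\ge0$. The function $H(s)=bs+\int s(u-s^2)^{-1}\nu(du)$ maps the upper half-plane into itself, and $H(it)=im_a(t)$. So $\arg\frac{1+H}{1-H}$ is harmonic there, takes values in $(0,\pi)$, and is symmetric about the imaginary axis. Its Poisson representation gives a function $0\le\xi\le1$ with
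\begin{equation}\label{eq:xi}
\arctan m_a(t)=\int_0^\infty\frac{t\,\xi(u)}{u^2+t^2}du .
\end{equation}
The bound $\E\tau_y\le y/(2c_1)$ implies $m_a(t)=q(0,0)t+O(t^3)$ as $t\to0$. By monotone convergence, $\xi(u)u^{-2}$ and $\xi(u)u^{-4}$ are integrable. By \eqref{eq:p-bounds}, $\liminf_{t\to\infty}m_a(t)\ge a(0)>0$, so \eqref{eq:xi} forces $\int\xi(u)u^{-1}du=\infty$.

Steutel's theorem \cite[Section 51]{Sat99} states that, when $0\le\xi\le1$ and $\int_0^1\xi(u)u^{-1}du<\infty$, the function
$$
\varphi(t)=\exp\int_0^\infty\Big(\frac1{u-it}-\frac1u\Big)\xi(u)du
$$
is the characteristic function of a mixture of exponential distributions and $\delta_0$. Here the atom at zero is $\exp(-\int\xi(u)u^{-1}du)=0$, and the variance is $2\int\xi(u)u^{-3}du<\infty$. By \eqref{eq:xi}, the argument of $\varphi$ is $\arctan m_a$.
\end{proof}

\section{Gamma symmetrization}

The characteristic function of $\text{Gamma}(k)$ is $(1-it)^{-k}$, whose argument is $k\arctan t$. For $k<1$ we therefore need a conductance with $m_a(t)=\tan(k\arctan t)$. When $k=1/2$, one can take $a(y)=e^{-2y}$. In general we use a shooting argument.

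\begin{lem}\label{lem:ode}
Let $0<k<1$. For some $v_0\in(0,1/k)$, the system
\begin{equation}\label{eq:ode}
v'=2Av-1,\qquad w'=1-2Aw,\qquad A(y)=\frac1y\int_0^y(v+w),
\end{equation}
with $v(0)=v_0$ and $w(0)=k^2/v_0$, has a solution on $[0,\infty)$ such that $0<v<1/k$, $0<w\le w(0)+y$, and $A$ is bounded and larger than $k/2$.
\end{lem}

\begin{proof}
Averaging does not increase the supremum norm. Picard iteration therefore gives unique local solutions, which depend continuously on initial values and parameters. Since $w'=1$ when $w=0$, we always have $w>0$. Differentiation shows that $(yA)^2+(w-y)(v+y)$ is constant, so
\begin{equation}\label{eq:first-integral}
y^2A^2=k^2+(y-w)(y+v).
\end{equation}

We claim that $A>k/2$ as long as $v\ge0$. Initially $A(0)=v_0+k^2/v_0\ge2k$. At a first point where $A=k/2$ we would have $v+w=A+yA'\le k/2$. Then \eqref{eq:first-integral} would give
$$
\frac{y^2}{4}\ge y^2A^2\ge k^2+y^2-\frac{ky}{2}-\frac{k^2}{16},
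$$
which fails for every real $y$. This proves the claim.

While $0\le v\le1/k$, we have $w\le w(0)+y$, so the solution cannot blow up. If $v$ reaches $0$, then $v'=-1$. If it reaches $1/k$, then $v'>0$ by the claim. Hence the values $v_0\in(0,1/k)$ for which $v$ first leaves $(0,1/k)$ at the bottom form an open set, and so do those for which it leaves at the top. The second set contains all $v_0$ close to $1/k$, because $v'(0)>0$ when $v_0=1/k$.

To treat small $v_0$, put $\delta=v_0/k^2$ and
$$
V(s)=v(\delta s)/\delta,\qquad W(s)=\delta w(\delta s),\qquad \bar A(s)=\delta A(\delta s).
$$
Then $V(0)=k^2$, $W(0)=1$, and
$$
V'=2\bar AV-1,\qquad W'=\delta^2-2\bar AW,\qquad \bar A(s)=\frac1s\int_0^s(\delta^2V+W).
$$
For $\delta=0$ the solution is
$$
W=\frac1{(1+s)^2},\qquad \bar A=\frac1{1+s},\qquad V=(1+s)^2\Big(k^2-\frac{s}{1+s}\Big).
$$
Since $k<1$, this $V$ becomes negative. By continuous dependence, the first set contains all small $v_0$.

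The interval $(0,1/k)$ is connected, so some $v_0$ belongs to neither set. The corresponding solution is global. By \eqref{eq:first-integral} it satisfies $y^2A^2\le k^2+y(y+1/k)$, so the continuous function $A$ is bounded.
\end{proof}

\begin{prop}[The gamma conductance]\label{prop:gamma}
Let $0<k<1$, and let $A$ and $v_0$ be as in Lemma \ref{lem:ode}. The conductance determined by $A$ and $a(0)=k/v_0$ satisfies $m_a(t)=\tan(k\arctan t)$.
\end{prop}

\begin{proof}
Let $t>0$ and $n=tq/a$. By \eqref{eq:pq},
\begin{equation}\label{eq:pn}
\partial_yp=-tn,\qquad \partial_yn=-tp+2An .
\end{equation}
Define
\begin{align*}
\tilde p&=(1+t^2)\partial_tp+tyA\,p+(w+t^2y)\,n,\\
\tilde n&=(1+t^2)\partial_tn+(t^2y-v)\,p-tyA\,n .
\end{align*}
Using \eqref{eq:ode}, \eqref{eq:pn} and $(yA)'=v+w$, we compute
\begin{align*}
\partial_y\tilde p&=-t(1+t^2)\partial_tn-t(t^2y-v)p+t^2yAn=-t\tilde n,\\
\partial_y\tilde n&=(1+t^2)(2A\partial_tn-t\partial_tp)+(t^2yA-2Av)p-t(t^2y+w+2yA^2)n\\
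&=-t\tilde p+2A\tilde n .
\end{align*}
So $(\tilde p,\tilde n)$ also solves \eqref{eq:pn}. The representation $p=\E e^{-t^2\tau_y}$ gives $|\partial_tp|\le2/t$ and $0\le n\le t/(2c_1)$. Hence $\tilde p=O(1+y)$ for fixed $t$.

The function $u=\tilde p-\tilde p(t,0)p$ solves $(au')'=t^2au$ with $u(0)=0$. If $u'(0)\ne0$, then $|au'|$ is nondecreasing and $|u|$ grows exponentially, which is impossible. Thus $u'(0)=0$, that is, $\tilde n=\tilde p\,n$ at $y=0$. Since $p(t,0)=1$, this reads
$$
(1+t^2)\partial_tn(t,0)-v_0=\frac{k^2}{v_0}\,n(t,0)^2 .
$$
As $m_a(t)=(k/v_0)n(t,0)$, we obtain $(1+t^2)m_a'=k(1+m_a^2)$. The function $m_a$ is continuous and odd, and the formula follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (1)]
For $k<1$ the density $f_k$ is completely monotone, so by Bernstein's theorem it is a mixture of exponential densities. Proposition \ref{prop:gamma} verifies \eqref{eq:phase}, and Theorem \ref{thm:criterion} applies. The case $k=1$ is contained in \cite[Theorem 1.1]{Li26}.
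\end{proof}

We turn to $k>1$. Write $f=f_k$ and $\psi(u)=u\log u$. All our examples have the form $F=G*f$, where $G$ is a real, even, compactly supported Schwartz distribution of total mass one. If $F\ge0$ and $-Y$ has distribution $F$, then $Y$ is a symmetrizer, because $X+Y$ has the real characteristic function $|\widehat f|^2\widehat G$.

The most delicate range lies just above the threshold. There we use the map $x\mapsto x-d^2/x$, which preserves Lebesgue measure by Boole's theorem \cite{Boo57}. Composing $f$ with it leaves the entropy unchanged and almost gives a symmetrizer. The correction that makes it an exact symmetrizer lowers the entropy.

\begin{prop}\label{prop:boole}
Let $1<k<2$. For all small $d>0$, $X\sim\text{Gamma}(k)$ has an absolutely continuous independent symmetrizer $Y_d$ with
$$
h(Y_d)=h(X)-\frac{d^2}{(2-k)^2}+o(d^2).
$$
\end{prop}

\begin{proof}
Put $\beta=k-1\in(0,1)$ and $c=1/\Gamma(k)$. Constants may depend on $k$. Let
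$$
R_d(x)=x-d^2/x,\qquad \rho_d=(R_d)_+^\beta,\qquad \Delta_d=\rho_d-x_+^\beta .
$$
The function $\Delta_1$ is integrable, vanishes on $(-\infty,-1)$, and equals $-\beta x^{\beta-2}+O(x^{\beta-4})$ as $x\to\infty$.

\textbf{Step 1: an even distribution.} Let $\partial^k$ be the Riemann--Liouville derivative, which inverts convolution with $cx_+^\beta$ on distributions whose support is bounded below. Set
$$
G=c\,\partial^k\rho_1=\delta_0+c\,\partial^k\Delta_1 .
$$
Then $G*x_+^\beta=\rho_1$, the support of $G$ lies in $[-1,\infty)$, and $\widehat G(t)=1+c(-it)^k\widehat\Delta_1(t)$.

The map $R_1$ preserves the upper half-plane. So $R_1(z)^\beta-z^\beta$ is holomorphic there. It is $O(|z|^{\beta-2})$ at infinity and $O(|z|^{-\beta})$ at zero, and its boundary values are $\Delta_1(x)+e^{i\pi\beta}\Delta_1(-x)$. Cauchy's theorem gives
$$
\widehat\Delta_1(t)=e^{i\pi k}\,\overline{\widehat\Delta_1(t)}\quad\text{for }t\ge0 .
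$$
Consequently $\int\Delta_1=0$ and $\widehat G$ is real. Thus $G$ is even, is supported in $[-1,1]$, and has mass one. Expanding $G*x_+^\beta=\rho_1$ at infinity shows that $\langle G,x^2\rangle=2/(1-\beta)$.

Let $G_d=d^{-1}G(\cdot/d)$, so that $G_d*x_+^\beta=\rho_d$. For a constant $C_0$ to be chosen, define
$$
F_d=\frac{G_d*f+C_0d\,\big(f(\cdot+2d)+f(\cdot-2d)\big)}{1+2C_0d}.
$$

\textbf{Step 2: estimates and positivity.} Comparing Laplace transforms, we find $f=cx_+^\beta*(\delta_0+\kappa)$, where $\kappa$ vanishes on $(-\infty,0)$ and equals the smooth function $\sum_{j\ge1}\binom{-k}{j}x^{j-1}/(j-1)!$ on $[0,\infty)$. With $\ell=f-cx_+^\beta$, we have
\begin{equation}\label{eq:Gf}
G_d*f=c\rho_d+c\rho_d*\kappa=c\rho_d+\ell+c\Delta_d*\kappa,\qquad f\circ R_d=c\rho_d+\ell\circ R_d .
\end{equation}
The function $G_d*f$ vanishes for $x<-d$. On $[-d,2d]$ we have $\rho_d*\kappa=O(d^k)$, while $d\,f(x+2d)\ge cd^k/2$ for small $d$. We can thus fix $C_0$ so that $F_d\ge0$ on $(-\infty,2d]$. Moreover, $F_d=0$ for $x<-2d$, and
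\begin{equation}\label{eq:inner}
|F_d(x)-c\rho_d(x)|\le Cd^k\big(1+\rho_1(x/d)\big)\quad\text{for }|x|\le2d .
\end{equation}

Next we show that
\begin{equation}\label{eq:outer}
|F_d(x)-f(R_d(x))|\le Cd^2(1+1/x)f(x)\quad\text{for }x\ge2d .
\end{equation}
For $x\ge1$ this follows from Taylor's formula, because $G$ is even and of finite order, and $|f^{(j)}|\le C_jf$ on $[1/2,\infty)$. Now let $2d\le x\le1$. Since $\int\Delta_d=0$, scaling gives $|\int_{-\infty}^s\Delta_d|\le Cd^2(d+|s|)^{\beta-1}$. Integration by parts then yields $\Delta_d*\kappa=O(d^2x^{\beta-1})$. As $\ell'=O(x^\beta)$, we also have $\ell-\ell\circ R_d=O(d^2x^{\beta-1})$. By \eqref{eq:Gf}, $G_d*f-f\circ R_d=O(d^2x^{\beta-1})$. Finally,
$$
d\,\big|f(x+2d)+f(x-2d)-2f(R_d(x))\big|\le Cd^3x^{\beta-2}\le Cd^2x^{\beta-1}.
$$
This proves \eqref{eq:outer}. For small $d$ it follows that $F_d$, $f\circ R_d$ and $f$ are comparable on $[2d,\infty)$. In particular $F_d$ is a probability density, and we let $-Y_d$ have this density.

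For each fixed $x>0$, Taylor's formula also gives
\begin{equation}\label{eq:limit}
\lim_{d\to0}\frac{F_d(x)-f(R_d(x))}{d^2}=\frac{f''(x)}{1-\beta}+\frac{f'(x)}{x}=\frac{(1-k/x)f(x)}{1-\beta}.
\end{equation}

\textbf{Step 3: the entropy.} Since $R_d$ preserves Lebesgue measure,
$$
h(X)-h(Y_d)=\int_\R\big[\psi(F_d)-\psi(f\circ R_d)\big]dx .
$$
By \eqref{eq:outer}, \eqref{eq:limit} and dominated convergence, the integral over $[2d,\infty)$ is $d^2I_1+o(d^2)$, where
$$
I_1=\frac1{1-\beta}\int_0^\infty\psi'(f(x))\,(1-k/x)f(x)dx .
$$
By \eqref{eq:inner}, replacing $F_d$ by $c\rho_d$ on $[-2d,2d]$ changes the integral by $O(d^{k+1}\log(1/d))$, since $\rho_1\log^+\rho_1$ is locally integrable. By \eqref{eq:Gf}, the same is true of replacing $f\circ R_d$ by $c\rho_d$ on $(0,2d]$. These errors are $o(d^2)$ because $k>1$.

Only the interval $(-d,0)$ remains. There we substitute $r=R_d(x)\in(0,\infty)$. The factor $d^{-2}dx/dr=d^{-2}x^2/(x^2+d^2)$ is at most $r^{-2}$ and converges to $r^{-2}$. So this interval contributes $d^2I_2+o(d^2)$, where
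$$
I_2=\int_0^\infty\big[\psi(cr^\beta)-\psi(f(r))\big]\frac{dr}{r^2}.
$$
If $\psi(u)$ is replaced by $u^\alpha$ with $\alpha$ near $1$, then $I_1$ and $I_2$ become gamma integrals, equal respectively to
$$
-\frac{c^\alpha\alpha^{1-\alpha\beta}\Gamma(\alpha\beta)}{1-\beta}\qquad\text{and}\qquad\frac{c^\alpha\alpha^{1-\alpha\beta}\Gamma(\alpha\beta)}{1-\alpha\beta}.
$$
Differentiating their sum at $\alpha=1$ gives $I_1+I_2=c\beta\Gamma(\beta)/(1-\beta)^2=(2-k)^{-2}$.
\end{proof}

For $2<k\le3$ we need the following estimate.

\begin{lem}\label{lem:log}
Let $0<\beta\le1$ and $M=\int_0^\infty f_{\beta+1}(x)\log|1-\beta/x|\,dx$. Then
$$
1+\log(1+\beta)+2M>0 .
$$
\end{lem}

\begin{proof}
Write $\phi=f_{\beta+1}$, let $\Phi$ be its distribution function, and put
$$
g(b)=\mathrm{p.v.}\int_0^\infty\frac{\phi(x)}{b-x}dx .
$$
Then $g$ is continuous and $M=\int_0^\beta g(b)db$. From $x\phi'=(\beta-x)\phi$ we get $bg'=(\beta-b)g+1$ for $b>0$, that is, $(g/\phi)'=1/(b\phi)$. Also $\Phi(b)/\phi(b)=\sum_{n\ge1}b^n/((\beta+1)\cdots(\beta+n))$. Integrating $M=\int_0^\beta(g/\phi)d\Phi$ by parts, we obtain
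\begin{equation}\label{eq:M}
-M=\sum_{n\ge1}\gamma_n\Big(\frac1n-g(\beta)\Big),\qquad \gamma_n=\frac{\beta^n}{(\beta+1)\cdots(\beta+n)} .
\end{equation}

We claim that $-g(\beta)\le1/(3\beta)$. The superlevel sets of $\phi$ are the intervals $(\beta u_-,\beta u_+)$ with $u_-=s/(e^s-1)$, $u_+=u_-+s$ and $s>0$. By the layer-cake formula, it suffices to bound the principal value integral of $1/(x-\beta)$ over each such interval by the integral of $1/(3\beta)$. In other words, we need
$$
\frac{u_+-1}{1-u_-}=\frac{se^s-e^s+1}{e^s-1-s}\le e^{s/3}.
$$
Now
$$
e^{s/3}(e^s-1-s)-(se^s-e^s+1)=\sum_{n\ge1}b_n\frac{(s/3)^n}{n!},
$$
where $b_n=4^n-(n-1)3^n-3n-1$. Here $b_1=\dots=b_4=0$, and $b_{n+1}-4b_n=(n-4)3^n+9n>0$ for $n\ge4$. The claim follows.

Let $r=\beta/(\beta+2)\in(0,1/3]$. Then $\gamma_1=2r/(1+r)\le1/2$, $\gamma_1/\beta=1-\gamma_1$, and $\gamma_n\le6r\gamma_1/(n+1)!$ for $n\ge2$. We have
$$
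\sum_{n\ge2}\frac{6}{(n+1)!}<1.32,\qquad\sum_{n\ge2}\frac{6}{n\,(n+1)!}<0.6 .
$$
Therefore \eqref{eq:M} and the claim give
$$
-M\le\frac{1-\gamma_1}{3}(1+1.32r)+\gamma_1(1+0.6r)\le\frac13+\frac{4r}{3(1+r)}+0.52r .
$$
Since $\frac12\log(1+\beta)=\operatorname{artanh}r\ge r+r^3/3$, we conclude that
$$
\frac{1+\log(1+\beta)}{2}+M\ge\frac16+0.48r+\frac{r^3}{3}-\frac{4r}{3(1+r)} .
$$
The right side decreases on $[0,1/3]$, and its value at $1/3$ exceeds $0.005$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (2)]
We distinguish four ranges. In the last two we use that, for $k>2$, integration by parts gives
\begin{equation}\label{eq:fisher}
\int_0^\infty f''=0,\qquad \int_0^\infty f''\log f=-(k-1)\int_0^\infty\frac{f(x)}{x^2}dx=-\frac1{k-2}.
\end{equation}

\textbf{Case 1: $1<k<2$}. This is Proposition \ref{prop:boole}.

\textbf{Case 2: $k=2$}. The distribution $G=(1+\partial)^2\delta_{-1}+(1-\partial)^2\delta_1$ is even and has mass $2$. Since $(1+\partial)^2f=\delta_0$,
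$$
\frac{12f+G*f}{14}=\frac{\delta_{-1}+\delta_1+12f-4f'(\cdot-1)}{14}.
$$
This is a probability measure, because $12x\ge4e(2-x)$ for $x\ge1$. It has finite variance and two atoms of total mass $1/7$. Convolve it with the uniform distribution on $(-d,d)$, where $d<1$. The entropy of a mixture is at most the average entropy of its components plus the entropy of its weights. So the resulting symmetrizer has entropy at most $\frac17\log(2d)+C$, which tends to $-\infty$ as $d\to0$.

\textbf{Case 3: $2<k\le3$}. Put $\beta=k-2$ and
$$
F=f+\beta f''=(1+\beta)\Big(1-\frac\beta x\Big)^2f=\frac{(x-\beta)^2}{\beta}f_\beta\ge0 .
$$
Note that $(x-\beta)f_\beta=-\beta f_{\beta+1}'$. With $M$ as in Lemma \ref{lem:log}, integration by parts gives
$$
\int_0^\infty F\log\Big|1-\frac\beta x\Big|=\int_0^\infty f_{\beta+1}\Big(\log\Big|1-\frac\beta x\Big|+\frac\beta x\Big)=M+1 .
$$
Together with \eqref{eq:fisher} and Lemma \ref{lem:log}, this yields
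$$
h(f)-h(F)=\int_0^\infty F\log\frac Ff+\beta\int_0^\infty f''\log f=1+\log(1+\beta)+2M>0 .
$$

\textbf{Case 4: $k>3$}. We have $f''\le C(1+x^{-2})f$. For small $\varepsilon>0$, the function $f-\varepsilon f''$ can therefore be negative only on an interval $(0,C\sqrt\varepsilon)$, and there it is at least $-C\varepsilon^{(k-1)/2}$. Hence, with $\eta=C_0\varepsilon^{(k-1)/2}$ and $C_0$ a large constant,
$$
F=\frac{f-\varepsilon f''+\eta\big(f(\cdot+1)+f(\cdot-1)\big)}{1+2\eta}
$$
is a probability density. On $(0,\infty)$ we use the convexity bound $\psi(F)\ge\psi(f)+(1+\log f)(F-f)$ and \eqref{eq:fisher}. On $(-1,0)$ we have $F=O(\eta)$. Thus
$$
h(f)-h(F)\ge\frac{\varepsilon}{k-2}-C\eta\log\frac1\eta .
$$
Since $(k-1)/2>1$, this is positive for small $\varepsilon$.
\end{proof}

\begin{rmk}\label{rmk:variance}
By Case 2, the symmetrizers of $X\sim\text{Gamma}(2)$ have entropy unbounded below. Nevertheless $X$ is resistant in variance. Indeed, let $Y$ be a symmetrizer with finite variance. After adding a small centered Gaussian variable, we may assume that $-Y$ has a smooth density $F$. Its mean is $2$, and $G=(1+\partial)^2F$ is even. Integrating by parts, we get
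$$
\Var(Y)-2=\int_\R x^2G=2\int_{-\infty}^0x^2G=2\int_{-\infty}^0(x^2-4x+2)F\ge0 .
$$
Letting the Gaussian variance tend to zero gives $\Var(Y)\ge2=\Var(X)$. For this distribution, \cite[Section 3.2]{MP26} gives $\Var(Y)\ge0.35\,\Var(X)$.
\end{rmk}

\begin{rmk}
The functionals $D$ and $J$ are homogeneous of degree one in $(P,Q)$, which is why Lemma \ref{lem:comparison} controls them. This is special to Shannon entropy. We do not know whether the comparison of R\'enyi entropies of all orders and the majorization proved in \cite{Li26} for $k=1$ extend to $k<1$.
\end{rmk}

\end{document}
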